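\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{abstract}
Symbolic models can be built for unstable control systems, but a model of resolution $\eta$ in dimension $n$ has on the order of $\eta^{-n}$ states. We ask how much of this cost another method could avoid. Fix any disturbance-free linear system with $d$ unstable modes and none on the imaginary axis, whose sampled matrices are rational and controllable. A finite input set and a safe union of cubes are given, both of size polylogarithmic in $1/\eta$, and safety is required at the sampling instants. Consider the deterministic algorithms that certify an initial state whenever the symbolic model does, and only if a neighborhood of that state can be kept within unit distance of the safe set. We prove that the optimal exponent of $1/\eta$ in their worst-case running time is exactly $d$. The lower bound holds on random-access machines and uses no unproved hypothesis. For $\dot\xi=\xi+\upsilon$, sampled with period $\ln 2$, the cost is $\eta^{-n}$ up to logarithmic factors, even if one only has to tell whether the symbolic model controls a whole cube or almost no state can be kept safe.
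\end{abstract}

\title[The cost of symbolic control without stability]{The cost of symbolic control without stability:\\ hyperbolic linear systems with quantized inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
A symbolic model replaces a control system by a finite transition system, on which controllers are computed by fixed-point algorithms. Incrementally stable systems have deterministic models that are approximately bisimilar to them \cite{PGT,GPT}. Zamani, Pola, Mazo and Tabuada \cite{ZPMT} removed the stability assumption by letting an adversary choose the quantization error, so that synthesis becomes a game on a grid. The approach was developed further in \cite{RWR}, and fine grids are known to solve every robustly solvable problem \cite{Liu}. The obstacle left open in \cite{ZPMT} is the size of the model. The remedies suggested there are to merge abstraction with synthesis \cite{PBD} and to quantize non-uniformly \cite{TI}. One might expect large savings, since the adversary is created by the method and the plant itself is deterministic.

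Lower bounds in control have a long history \cite{BT}, but the available ones do not settle this question. Bounds for dynamic programming \cite{CT} count queries to an unknown model, and say nothing about a plant given by a formula. Rate-distortion bounds \cite{DG} limit the size of an abstraction, and not the cost of other methods. Reachability at finite precision is PSPACE-complete for suitably designed systems \cite{BBGP,BB,Blanc}, which is not known to exclude time polynomial in the number of digits. Several hybrid and counter games are EXPTIME-complete \cite{HK,AR}, and pebble games have unconditional polynomial lower bounds \cite{AIK,Berkholz}. In these games the opponent is part of the problem.

The results below go further in two directions: i) they give the exact exponent, unconditionally and over all deterministic algorithms, for plants that have no disturbance; ii) they hold for every plant in a broad linear class, so the state matrices are not designed for the proof. The main result can be summarized as follows:

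\emph{Let a linear system have $d$ unstable modes, no mode on the imaginary axis, and rational controllable sampled matrices. Over finite input sets and safe sets of polylogarithmic size, the guarantees of the symbolic model of resolution $\eta$ can be reproduced, up to a fixed safety margin, in time $\eta^{-d}$ times a power of $\log(1/\eta)$. No deterministic algorithm achieves a smaller exponent.}

Thus each unstable mode costs one factor $1/\eta$, and the construction of \cite{ZPMT} has the optimal exponent when all modes are unstable.

The proof uses three known ideas. The first is to check a long computation by a game with short positions \cite{CKS}. To lose nothing in the exponent we adapt the simulation of random-access machines by cyclic circuits, due to Heath, Kolesnikov and Ostrovsky \cite{HKO} and Heath \cite{Heath}. The second is to prove hardness across the gap between a game property and a trace property, as Sawa and Jan\v{c}ar did for process equivalences \cite{SJ}. The third is to store symbols in the digits of the state \cite{Moore,AB}. What is new is the way the plant plays the game. Every unstable mode serves as a circulating memory, the opponent's moves come from the digits of the initial state that lie below the resolution, and the controller may leave the game only by proving that the memory has been disturbed.

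We illustrate the result on the system $\dot\xi=\xi+\upsilon$, for which we obtain a sharper bound that also applies to probabilistic guarantees.

\section{Control Systems and Symbolic Models}
\subsection{Notation}
We write $\|\cdot\|$ for the infinity norm and the induced operator norms, and $\mathcal B_r(x)$ for the closed cube of radius $r$ about $x$. For $D\subseteq\R^n$ we put $D^+=\bigcup_{x\in D}\mathcal B_1(x)$. The resolution is always $\eta=2^{-\ell}$ for a large integer $\ell$, and the \emph{grid points} are the elements of $\eta\Z^n$. The symbol $\log$ denotes the binary logarithm.

\subsection{Control systems}
We consider a linear control system $\Sigma$,
\[
\dot\xi=A\xi+B\upsilon,\qquad \xi(t)\in\R^n,\quad\upsilon(t)\in\mathsf U\subset\R^m,
\]
whose input is constant on periods of length $\tau$. At the sampling instants,
\begin{equation}\label{plant}
x^+=Fx+Gu,\qquad F=e^{A\tau},\quad G=\int_0^\tau e^{As}B\,ds.
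\end{equation}
We denote by $d$ the number of eigenvalues of $A$ with positive real part, counted with multiplicity. The following is assumed throughout.

\begin{assumption}\label{ass}
The matrices $F$ and $G$ are rational, the pair $(F,G)$ is controllable, and $A$ has no eigenvalue on the imaginary axis.
\end{assumption}

The matrices are fixed. The remaining data form the input of the synthesis algorithm.

\begin{definition}
An \emph{instance} is a quadruple $(\mathsf U,D,x_0,\ell)$, where:
\begin{itemize}
\item $\mathsf U\subset\Q^m$ is a finite input set;
\item $D$ is a finite union of cubes with integer centers and radii;
\item $x_0\in D$ is a grid point for $\eta=2^{-\ell}$.
\end{itemize}
It is \emph{$c$-small} if the length of its binary description, and the absolute values of all coordinates and radii in it, are at most $\ell^c$.
\end{definition}

The \emph{viable set} $\V$ of an instance consists of the states from which some infinite trajectory of (\ref{plant}), with inputs in $\mathsf U$, stays in $D^+$. From a state outside $\V$, no controller of any kind achieves safety, even with a tolerance of $1$.

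\subsection{Symbolic models and the synthesis problem}
System $\Sigma$ is incrementally forward complete in the sense of \cite{ZPMT}, with growth bound $\beta(r,\tau)=\|F\|r$. For a finite input set, the symbolic model of \cite[Section 4 and Remark 4.2]{ZPMT} with precision $\eta$ has the grid points as states, and the transitions
\begin{equation}\label{model}
x\xrightarrow{\;u\;}x'\quad\text{if}\quad\|Fx+Gu-x'\|\le(\|F\|+1)\eta.
\end{equation}
Its \emph{winning set} $W$ is the largest set of grid points in $D$ such that each $x\in W$ has an input all of whose successors lie in $W$. On $c$-small instances the usual linear-time algorithm for safety games finds $W$ in time $\eta^{-n}\ell^{O(1)}$.

If $x\in W$, then $\mathcal B_\eta(x)\subseteq\V$. Indeed, apply the winning input of $x$ to a point of $\mathcal B_\eta(x)$. The grid point nearest to the result is a successor of $x$, so the argument can be repeated. The two cases in the next problem therefore exclude each other.

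\begin{problem}\label{prob}
Given an instance, answer \emph{yes} if $x_0\in W$, and \emph{no} if $x_0$ is not an interior point of $\V$. Otherwise either answer is allowed.
\end{problem}

A synthesis method solves Problem \ref{prob} as soon as it succeeds whenever the symbolic model does, and its guarantee covers some neighborhood of the initial state, however small. The method need not construct an abstraction.

\section{Programs, Automata and Graph Systems}
\subsection{Programs and Horn clauses}
A \emph{program} runs on a deterministic random-access machine with words of $\mathsf w$ bits, a fixed number of registers, and $2^{\mathsf w}$ memory words that are initially zero. Loads, stores, jumps, and arithmetic and bitwise operations take one step. An \emph{algorithm} is a program that receives an instance in memory and runs with $\mathsf w=\ell^2$. For large $\ell$ this covers the usual machines with words of $O(\ell)$ bits.

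\begin{definition}
Let $T=2^t$, and identify the \emph{addresses} $v\in\{0,\dots,T-1\}$ with words of $t$ bits. A \emph{local Horn system} has a finite set of \emph{kinds} and a finite set of \emph{patterns}. An \emph{atom} is a pair $(\kappa,v)$ of a kind and an address. A pattern consists of:
\begin{itemize}
\item a kind $\kappa$;
\item at most one condition, which prescribes one bit of $v$;
\item at most four pairs $(\kappa',\phi)$, where $\phi$ is the identity, subtraction of $1$ modulo $T$, or the flip of a specified bit.
\end{itemize}
For each $v$ meeting the condition, the pattern gives a \emph{clause} that derives $(\kappa,v)$ from the \emph{premises} $(\kappa',\phi(v))$. The \emph{rank} of a derivable atom is the least depth of a derivation of it.
\end{definition}

The first two steps of the next proof follow the ideas of \cite{HKO,Heath}. We give the details because we need addresses of exactly $t$ bits that change only locally.

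\begin{lemma}\label{horn}
Let $t$ be large and $\mathsf w\le t^3$. Given a program $\pi$ of length at most $t$ and a word $z$, one can construct in time $t^{O(1)}$ a local Horn system with a kind $\kappa_0$ such that $(\kappa_0,T-1)$ is derivable if and only if $\pi$ accepts $z$ within $T/t^4$ steps.
\end{lemma}

\begin{proof}
We start by putting the computation in a form in which nothing is read twice. Represent the memory by a binary tree of depth $\mathsf w$, with null pointers for untouched subtrees. We produce strings $s_0,\dots,s_{T-1}$ of length $t^{O(1)}$. The string $s_i$ holds $i$, the registers, the program counter, a step counter, a pointer to the root, room for one path of the tree, and one node. A pointer to that node is the number $i$. To access the memory, read the nodes on the relevant path, one per step. Then write new versions of them from the leaf to the root, again one per step. The old versions become unreachable and are never read again.

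An instruction takes $O(\mathsf w)$ steps, so there is time for $\lfloor T/t^4\rfloor$ instructions, after which we idle. We arrange that the first bit of $s_{T-1}$ records acceptance. In summary, $s_i$ determines either a number $a_i\le i$, in which case we call $i$ a \emph{request}, or the value $a_i=\mathrm{none}$. Distinct requests have distinct $a_i$. The string $s_{i+1}$ is computed from $s_i$ and $s_{a_i}$, where $s_{\mathrm{none}}=0$. Both computations take time $t^{O(1)}$.

Next we route each request $i$ from address $i$ to address $a_i$. Put $v_0(i)=i$. For $1\le h\le t$, let $v_h(i)$ consist of the $h$ leading bits of $a_i$, followed by the number of requests $i'<i$ such that $a_{i'}$ has the same $h$ leading bits. This number fits in $t-h$ bits because the $a_i$ are distinct, and $v_t(i)=a_i$. For $h<t$ and $0\le j\le t$, let $v_{h,j}(i)$ be $v_h(i)$ with its $j$ lowest bits replaced by those of $v_{h+1}(i)$. Let $\beta_h(i)$ be the $(h+1)$-th leading bit of $a_i$. For $h=0,\dots,t-1$, the request visits the \emph{stations}
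\[
(h,v_h(i)),\qquad (h,j,\beta_h(i),v_{h,j}(i))\quad(j=0,\dots,t),
\]
in this order, and it ends at $(t,a_i)$. The last entry of a station is its address. Consecutive addresses differ in at most one bit.

No two requests share a station. This is clear for the stations $(h,v)$. Suppose that $i<i'$ share $(h,j,\beta,v)$. Then $a_i$ and $a_{i'}$ have the same $h+1$ leading bits, so
\[
0<v_{h+1}(i')-v_{h+1}(i)\le v_h(i')-v_h(i).
\]
The right side is less than $2^j$, since $v_h(i)$ and $v_h(i')$ agree outside their $j$ lowest bits. The middle term is a multiple of $2^j$, since $v_{h+1}(i)$ and $v_{h+1}(i')$ agree in those bits. This is a contradiction.

We now introduce cells, each with an address, and specify their correct values.
\begin{itemize}
\item The cell $S(v)$ holds $s_v$.
\item Each station has a forward cell and a backward cell. If request $i$ visits it, the backward cell holds $s_{a_i}$, and the forward cell holds $a_i$, together with $v_{h+1}(i)$ at a station $(h,j,\beta,v)$. If $v$ is not a request, the forward and backward cells of $(0,v)$ hold $\mathrm{none}$ and $0$. The cells of the other unvisited stations have no value.
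\item For $h<t$, the cell $C_h(v)$ holds two counts. For $\beta=0,1$ it counts the requests $i$ with $\beta_h(i)=\beta$ such that $v_h(i)$ is less than $v$ and has the same $h$ leading bits as $v$.
\end{itemize}
The cells are filled by the following rules.
\begin{itemize}
\item $S(0)$ is given. For $v>0$, $S(v)$ is computed from $S(v-1)$ and the backward cell of $(0,v-1)$.
\item The forward cell of $(0,v)$ is computed from $S(v)$. If it holds $\mathrm{none}$, the backward cell receives $0$.
\item $C_h(v)=(0,0)$ if the $t-h$ lowest bits of $v$ vanish. Otherwise it is computed from $C_h(v-1)$ and the forward cell of $(h,v-1)$.
\item Consider two stations that can be consecutive, and suppose that the forward cell of the first shows that the second comes next. Then it gives the forward value of the second, with the help of $C_h(v)$ if the first is $(h,v)$. Under the same condition, the backward value of the second is copied to the first.
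\item If the forward cell of $(t,v)$ has a value, its backward cell receives $S(v)$.
\end{itemize}
From correct values the rules produce only correct values. By induction on $i$, they fill $S(i)$ and all cells on the route of $i$. Indeed, $C_h(v_h(i))$ needs only the forward values of earlier indices, and $S(a_i)$ is available because $a_i\le i$.

There are $t^{O(1)}$ rules, each applicable at every address $v$. Each has at most two source cells, at addresses $\phi(v)$ of the permitted form. Each is computed from $v$ and the sources by a Boolean circuit of size $t^{O(1)}$, with a flag that says whether the rule applies. We use atoms of two sorts: ``this cell has a value whose $j$-th bit is $\beta$'', and ``the sources of this rule at $v$ have values, and gate $g$ of its circuit equals $\beta$''.

The clauses for a gate follow its truth table. For an input gate they read a bit of $v$ or of a source. Every gate clause has as further premises one atom about the first bit of each source, with a separate clause for each choice of those bits. A bit of a cell is derived from the corresponding output gate and the flag. By induction in both directions, an atom is derivable exactly when it is true of the cells filled by the rules. We let $(\kappa_0,v)$ say that the first bit of $S(v)$ is $1$.
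\end{proof}

\subsection{Register automata}
\begin{definition}
A \emph{$t$-bit automaton} has a finite set of control states, one of them initial, and a register of $t$ bits. Each control state points to one bit of the register. In one step the automaton reads a letter from $\{-1,0,1\}$ and this bit. It then takes one of the transitions listed for the control state, the letter and the bit. The transition overwrites the bit and gives the next control state. If none is listed, the run \emph{blocks}. The automaton is:
\begin{itemize}
\item \emph{nonblocking}, if transitions can be chosen, without knowledge of later letters, so that no run from the initial control state blocks, whatever the register and the letters;
\item \emph{mortal}, if there is a finite \emph{killing word} on which every run blocks, whatever the starting control state and register.
\end{itemize}
\end{definition}

Mortality is stronger than the failure of the first property, because a killing word defeats a player who knows it in advance. This is what allows us to do without a disturbance.

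\begin{lemma}\label{aut}
There is a constant $c_0$ such that, under the hypotheses of Lemma \ref{horn}, one can construct in time $t^{O(1)}$ a $t$-bit automaton with at most $t^{c_0}$ control states that is mortal if $\pi$ accepts $z$ within $2^t/t^4$ steps, and nonblocking otherwise.
\end{lemma}

\begin{proof}
The automaton keeps a current atom, with its kind in the control state and its address in the register. The letter $0$ always leads to the initial control state. From there, $t$ nonzero letters are spent on setting the atom to $(\kappa_0,T-1)$.

The subsequent nonzero letters are read as \emph{records} of a fixed length. A record lists the bits of an address, the number of a pattern, and $t+1$ letters of padding. The automaton compares the address with its register as it reads. If the record does not describe a clause deriving the current atom, it is ignored. If it describes such a clause without premises, the automaton blocks during the padding. Otherwise the automaton chooses a premise and, during the padding, makes it the current atom.

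Suppose that $(\kappa_0,T-1)$ is not derivable. Every clause for an underivable atom has an underivable premise. Always choosing such a premise shows that the automaton is nonblocking.

Suppose now that it is derivable. Form a table with one record for each derivable atom, giving a clause whose premises have smaller rank. While reading the table, a run whose current atom is derivable either blocks or lowers the rank of that atom. Hence the letter $0$, followed by $t$ ones and sufficiently many copies of the table, is a killing word.
\end{proof}

The next lemma is the usual diagonal argument.

\begin{lemma}\label{diag}
Let $t=t(\ell)$ satisfy $\ell/2\le t=O(\ell)$. Suppose that a procedure running in time $\ell^{O(1)}$ computes $t$ and turns each $t$-bit automaton with at most $t^{c_0}$ control states into an instance of resolution $2^{-\ell}$. Suppose that, for large $\ell$, an algorithm answers yes when the automaton is nonblocking and no when it is mortal. Then for every large $\ell$ it makes more than $2^t/t^5$ steps on the instance of some nonblocking or mortal automaton.
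\end{lemma}

\begin{proof}
Let $\pi$ be the following program. It reads its input $z$ as a pair $(\pi',\ell)$ and builds the automaton of Lemma \ref{aut} for $\pi'$, $z$ and $\mathsf w=\ell^2$. It runs the algorithm on the resulting instance, and accepts exactly when the answer is yes. Take $z=(\pi,\ell)$. If the algorithm stops within $2^t/t^5$ steps, then $\pi$ stops within $2^t/t^4$ steps. The answer yes then makes the automaton mortal, and the answer no makes it nonblocking. Both answers are wrong.
\end{proof}

\subsection{Graph systems}
A \emph{graph system} with block length $b$ is a finite directed multigraph whose edges carry labels $\delta\in\Q^n$. Its state is a pair $(q,y)$, where $q$ is a vertex and $y\in\R^n$. The controller moves along an edge leaving $q$, and
\begin{equation}\label{graph}
y^+=F^by+\delta+\omega,
\end{equation}
where $\omega$ is a disturbance. The next lemma shows that the safe set can force the plant to follow any such graph.

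\begin{lemma}\label{embed}
Let $d\ge1$. Fix an integer $R\ge1$, a bound on the norms of the labels, and a block length $b\ge5n$. If $G$ is invertible, $b=1$ is also allowed. Put $C_0=(\|F\|+1)\sum_{j=0}^{b-1}\|F\|^j$. From a graph system one can compute, in polynomial time, sets $\mathsf U$ and $D$ and points $c_q\in\Z^n$, all of polynomial magnitude, such that:
\begin{itemize}
\item[(i)] if $c_q+y$ is a grid point, and from $(q,y)$ the controller can keep $\|y\|\le R$ at all times against all disturbances with $\|\omega\|\le C_0\eta$, then $c_q+y\in W$;
\item[(ii)] if $\|y\|\le R+1$ and $c_q+y\in\V$, then there is an infinite run from $(q,y)$ with $\omega=0$ and $\|y\|\le R+1$ throughout.
\end{itemize}
The degrees of the polynomials do not depend on the fixed data. If $b=1$, then $D=\bigcup_q\mathcal B_R(c_q)$.
\end{lemma}

\begin{proof}
Subdivide every edge into $b$ \emph{arcs}, and call the old and new vertices \emph{nodes}. Let $\mathcal L$ be the linear space of families of points $c_p$ and inputs $u_\sigma$ such that $Fc_p+Gu_\sigma=c_{p'}$ whenever the arc $\sigma$ leads from $p$ to $p'$. For every other triple $(p,\sigma,p')$, we claim that the linear map
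\[
\Phi=Fc_p+Gu_\sigma-c_{p'}
\]
is not identically zero on $\mathcal L$. To prove this we may use complex scalars.

Let $\psi F=\lambda\psi$, where $\psi\ne0$ is a row vector and $|\lambda|>1$. By controllability, $\psi G\neq0$. We first show that the numbers $\psi c_p$ can be prescribed at any four nodes. This is clear if $G$ is invertible. Otherwise, each edge contains $n$ consecutive arcs whose interior nodes avoid the four given ones. Deleting one such stretch from each edge leaves a forest. In each tree, start at a root and solve the equations outwards, using $F^{-1}$ on the arcs that point towards the root. Since $\psi G\ne0$, each new value $\psi c_p$ is at our disposal. The deleted stretches are then filled in by controllability.

Now let $\sigma$ lead from $p_1$ to $p_1'$, so that
\[
\psi\Phi=\lambda(\psi c_p-\psi c_{p_1})+\psi c_{p_1'}-\psi c_{p'}.
\]
If $p\ne p_1$, prescribe the value $1$ at $p$ and $0$ at the other nodes involved. Then $\psi\Phi\in\lambda+\{-1,0,1\}$ is not zero. If $p=p_1$, then $p'\ne p_1'$, and we prescribe different values at these two nodes. The claim follows.

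An element of $\mathcal L$ is determined by the points at the original vertices and, on each edge, an input sequence steering $0$ to $0$. Hence $\mathcal L$ is spanned by polynomially many integer vectors with bounded entries. Let $N$ be the number of maps $\Phi$. Add multiples of the spanning vectors one at a time, with coefficients in $\{0,\dots,N\}$, so that every $\Phi$ that is nonzero on one of the vectors treated so far is nonzero on the partial sum. Each $\Phi$ excludes at most one coefficient, so this is possible. We obtain an integer element of $\mathcal L$, of polynomial magnitude, on which no $\Phi$ vanishes. Since $F$ and $G$ are rational, multiplying it by a constant makes all $\|\Phi\|$ exceed any given constant.

On an edge with label $\delta$, choose bounded rational inputs $u'_\sigma$ that steer $0$ to $\delta$. Let $\mathsf U$ consist of all $u_\sigma+u'_\sigma$. Let $D$ be the union of the cubes about the $c_p$, with radius $R$ at the original vertices and radius $R'\ge R$ at the other nodes. We take the constant $R'$ so large that a run of (\ref{model}) that starts in the first cube of an edge, and uses the inputs of that edge, passes through its intermediate cubes. Over the whole edge such a run obeys (\ref{graph}) with $\|\omega\|\le C_0\eta$. This proves (i).

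Finally, arrange that every $\|\Phi\|$ exceeds $(\|F\|+1)(R'+1)+\max_\sigma\|Gu'_\sigma\|$. From the enlarged cube of a node $p$, the plant can then stay in $D^+$ only by using the input of an arc that leaves $p$, and it must land in the enlarged cube at the end of that arc. This proves (ii).
\end{proof}

\section{The Cost of Synthesis for Linear Control Systems}
We now state and prove the main result.

\begin{theorem}\label{main}
Let $\Sigma$ satisfy Assumption \ref{ass} and have $d$ unstable modes.
\begin{itemize}
\item[(i)] For every $c$, Problem \ref{prob} can be solved on $c$-small instances in time $\eta^{-d}\ell^{O(1)}$.
\item[(ii)] If $d\ge1$, there is a constant $c$ with the following property. For every algorithm that solves Problem \ref{prob} on $c$-small instances, every $\varepsilon>0$ and every sufficiently large $\ell$, there is a $c$-small instance of resolution $\eta=2^{-\ell}$ on which the algorithm makes more than $\eta^{-(d-\varepsilon)}$ steps.
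\end{itemize}
\end{theorem}

Part (i) combines the constructions of \cite{ZPMT} and \cite{GPT} on the unstable and stable subspaces. Part (ii) rests on the following mechanism. If a small vector $M^{-L}w$ is added to a state that is expanded by $M$, it reappears as $w$ after $L$ steps. The controller must subtract it to stay safe, and in doing so reveals it. The plant therefore stores a queue of $L$ symbols. Quantization errors are amplified as well, and would destroy the queue. The controller sees them before they do so, and can escape by emptying the queue and exhibiting what is left.

\begin{proof}[Proof of (i)]
Write $x^u$ and $x^s$ for the unstable and stable components of $x$, and let $h>0$ be a small constant. Choose lattices in the two subspaces, with mesh of order $h\eta$ and $h$. Let $[\cdot]_u$ and $[\cdot]_s$ round to them, with errors at most $h\eta$ and $h$. The subspaces have algebraic bases, so rounding takes time $\ell^{O(1)}$.

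Consider a game on pairs $(g,g')$ of lattice points, starting at $([x_0^u]_u,[x_0^s]_s)$. Under an input $\upsilon$, the point $g'$ moves to $[Fg'+(G\upsilon)^s]_s$, and the opponent moves $g$ to any lattice point within $(2\|F\|+2)h\eta$ of $[Fg+(G\upsilon)^u]_u$. A pair is declared safe if $\dist(g+g',D)\le1/3$, unsafe if this distance exceeds $1/2$, and either way in between. There are $\eta^{-d}\ell^{O(1)}$ safe pairs, each with boundedly many successors per input. We solve this game in the stated time, and answer yes if the controller wins.

Since $F$ is stable on the stable subspace, $g'$ stays within $O(h)$ of the stable component of any trajectory that starts close enough to $x_0$ and uses the same inputs. If the controller wins, we can follow such a trajectory with $g=[x^u]_u$ after the first step, starting from $\|x^u-g\|\le2h\eta$. These are legal moves of the opponent. For small $h$ the trajectory stays in $D^+$, so $x_0$ is interior to $\V$.

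Conversely, let $x_0\in W$. During a play, let $z$ be the sum of $g$ and the exact stable component of the trajectory from $x_0$. Then $\|z^+-Fz-G\upsilon\|\le(2\|F\|+3)h\eta\le\eta/2$. The grid points nearest to $z$ therefore form a run of (\ref{model}) from $x_0$. By playing their winning inputs, the controller keeps $\dist(g+g',D)\le\eta/2+O(h)\le1/3$ and wins.
\end{proof}

\begin{proof}[Proof of (ii)]
We may assume that $\varepsilon\le1/2$.

\emph{Digits.} Let $\lambda_1,\dots,\lambda_k$ be the distinct moduli greater than $1$ of the eigenvalues of $F$. Let $E_i$ be the real spectral subspace of modulus $\lambda_i$, let $d_i=\dim E_i$, and let $E_0$ be the stable subspace. Write $y^i$ for the component of $y$ in $E_i$, and put $|y|=\max_i\|y^i\|$. Put $R=2n$, so that $|y|\le2$ implies $\|y\|\le R$. Fix an integer $H\ge1$ such that $\|y\|\le R+1$ implies $|y|\le H$. From now on $i$ ranges over $1,\dots,k$.

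Let $M=F^b$ with $b\ge5n$. Let $\rho_i$ be the norm of $M^{-1}$ on $E_i$, and let $\Lambda_i$ be the norm of $M$ on $E_i$, rounded up to an integer. As $b\to\infty$, both $b^{-1}\log(1/\rho_i)$ and $b^{-1}\log\Lambda_i$ tend to $\log\lambda_i$. The ball of radius $1/(8\rho_i)$ in $E_i$ contains a $12H$-separated set $\Delta_i\ni0$ of $2^{n_i}$ points, where $n_i=d_i\log(1/\rho_i)-O(1)$ as $b\to\infty$. We fix $b$ so large that $M$ has norm at most $1/2$ on $E_0$, and
\[
\rho_i\le\frac1{100H},\qquad\sum_i\frac{n_i}{\log\Lambda_i}\ge d-\frac\varepsilon2.
\]

Fix $\chi\in E_1$ with $\|\chi\|=4H$. Put $X_1=\{-\chi,0,\chi\}$, and $X_i=\{0\}$ for $i>1$. The \emph{digits} of $E_i$ are the elements of $\Delta_i+X_i$. A digit has a unique \emph{data part} in $\Delta_i$, and a digit $w+\mu\chi$ of $E_1$ also carries the letter $\mu$. The digits are $4H$-separated and have norm at most $1/(4\rho_i)$. Hence every sequence of digits $a_j$ satisfies
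\begin{equation}\label{sum}
\Big\|\sum_{j\ge1}M^{-j}a_j\Big\|\le\frac13.
\end{equation}
We also fix a finite set $N_i\subset E_i$ that comes within $1/(4\Lambda_i)$ of every point of $E_i$ of norm at most $2\Lambda_i$. All these vectors are independent of $\ell$, and we choose them with algebraic coordinates.

Let $C=2n+1+\lceil HC_0\rceil$, with $C_0$ as in Lemma \ref{embed}. Let $L_i$ be the largest integer such that
\begin{equation}\label{noise}
\Lambda_i^{L_i+2}C\eta\le\frac1{100}.
\end{equation}
In particular, errors of norm $C\eta$ made in $E_i$ during $L_i+2$ consecutive steps have a total effect of at most $1/100$. Put $t=\sum_in_iL_i$. Then $t=O(\ell)$ and $t\ge(d-\varepsilon/2)\ell-O(1)$.

\emph{The graph.} Let a $t$-bit automaton be given. We split its register into $k$ queues. Queue $i$ has $L_i$ symbols of $n_i$ bits, which we identify with elements of $\Delta_i$. The graph has three sorts of edges.

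On a \emph{working} edge the controller declares one digit $a^{(i)}$ for each $i$, and the label is
\begin{equation}\label{label}
\delta=\sum_i\big(-a^{(i)}+M^{-L_i}w^{(i)}\big),\qquad w^{(i)}\in\Delta_i.
\end{equation}
A round of $\Pi=\prod_iL_i$ working edges performs one step of the automaton, on the letter declared on the first edge of the round. Normally $w^{(i)}$ is the data part of $a^{(i)}$, so the queues rotate, and the time within the round tells which symbols are at their heads. The exception is the first time in the round that the bit to be read is at a head. The controller then chooses a transition for the declared letter and bit, and $w^{(i)}$ is changed accordingly. If there is no such transition, there is no such edge. The working vertices record the time within the round, the control state, the letter, and whether the transition has been made.

At any working vertex the controller may instead start a \emph{test} of one subspace $E_i$. A test has $L_i+2$ edges. On each of the first $L_i$, the $E_i$-component of the label is minus a digit chosen by the controller. On the next it is $-\alpha$, for some
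\begin{equation}\label{alpha}
\alpha\in N_i\quad\text{with}\quad\dist(\alpha,X_i)\ge1/4.
\end{equation}
On the last it is $0$. Throughout the test, the components of the label in the other unstable subspaces $E_j$ are chosen freely from $-N_j$.

Every test ends at a \emph{sink}. The sink has loops on which every unstable component of the label is chosen freely from $-N_j$. All labels have zero component in $E_0$.

These labels need not be rational. We therefore replace $\chi$, and each element $a$ of the sets $\Delta_i$ and $N_i$, by a rational vector $\tilde\chi$ or $\tilde a$. We require $\tilde0=0$ and $|M^{-j}(\tilde a-a)|\le\eta$ for $0\le j\le\max_iL_i$, and likewise for $\chi$. This takes $O(\ell)$ bits. A digit $w+\mu\chi$ is replaced by $\tilde w+\mu\tilde\chi$. The actual labels are obtained by making these substitutions, and they differ from the ideal ones by at most $(2n+1)\eta$ in the norm $|\cdot|$.

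Let $q_0$ be the vertex that starts a round in the initial control state. Lemma \ref{embed} gives an instance with $x_0=c_{q_0}$. If the automaton has at most $t^{c_0}$ control states, the instance is $c$-small for large $\ell$. The constant $c$ does not depend on $\varepsilon$, since the choice of $b$ affects only constant factors.

\emph{If the automaton is nonblocking, then $x_0\in W$.} We calculate with the ideal labels and count the difference as part of the disturbance, so that $|\omega|\le C\eta$. The stable component of $y$ stays below $2C\eta$. At the working vertices the controller maintains representations
\begin{equation}\label{inv}
y^i=\sum_{j=1}^{L_i}M^{-j}a_{i,j}+M^{-L_i}\theta_i,\qquad\theta_i\in E_i,\quad\|\theta_i\|\le1,
\end{equation}
where the $a_{i,j}$ are digits whose data parts form queue $i$. Initially everything is zero. By (\ref{sum}), the representations imply $|y|\le2$.

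Suppose that for each $i$ there is $\chi_i\in X_i$ with $\|M\theta_i-\chi_i\|\le1/2$. The controller takes a working edge, declares the digits $a_{i,1}$, and chooses transitions so that the automaton never blocks. The digits shift by one place, the new last digit is $w^{(i)}+\chi_i$, and
\[
\theta_i^+=M\theta_i-\chi_i+M^{L_i}\omega^i.
\]
By (\ref{noise}), $\|\theta_i^+\|\le1$, so (\ref{inv}) is preserved.

Otherwise $\dist(M\theta_i,X_i)>1/2$ for some $i$, and the controller tests $E_i$. It subtracts $a_{i,1},\dots,a_{i,L_i}$ in turn, and then a point $\alpha\in N_i$ within $1/(4\Lambda_i)$ of $M\theta_i$. This point satisfies (\ref{alpha}). Up to an error of $1/100$, the norm of $y^i$ is at most $4/3$ during the first $L_i$ steps. Its last two values are, up to the same error, $M\theta_i-\alpha$ and $M(M\theta_i-\alpha)$, both of norm at most $1/4$. The other unstable components are kept below $2$ by subtracting the point of $N_j$ nearest to $My^j$. The same rule keeps all of them below $2$ at the sink. Thus $|y|\le2$ forever, and Lemma \ref{embed}(i) applies.

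\emph{If the automaton is mortal, then $x_0$ is not interior to $\V$.} Choose letters $\mu_1,\mu_2,\dots$ so that $\mu_1,\mu_{\Pi+1},\mu_{2\Pi+1},\dots$ spell a string of zeros followed by a killing word. All other $\mu_s$ are zero. Let $y_0$ be the unstable component of $\sum_s\mu_sM^{-s}\tilde\chi$. It tends to $0$ as the string of zeros grows, so it suffices to show that $x_0+y_0\notin\V$. If this fails, Lemma \ref{embed}(ii) gives an infinite undisturbed run from $(q_0,y_0)$ with $|y|\le H$.

We show by induction that this run uses only working edges and declares the true digits. Suppose that it has done so for $s$ steps, and let $w_{i,j}\in\Delta_i$ be the contents of the queues. The same rational vector is used when a symbol is written and when it is removed. Hence the unstable component of $y$ is exactly that of
\[
\sum_i\sum_{j=1}^{L_i}M^{-j}\tilde w_{i,j}+\sum_{j\ge1}\mu_{s+j}M^{-j}\tilde\chi .
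\]
In particular, approximation errors do not accumulate. For each $i$, the component $y^i$ is within $C\eta$ of $\sum_{j\ge1}M^{-j}a_{i,j}$, where the $a_{i,j}$ are the true digits and $a_{i,j}\in X_i$ for $j>L_i$. By (\ref{noise}), we may calculate the next $L_i+2$ steps with this sum and the ideal labels, at the price of an error of at most $1/50$.

If a working edge declares a digit other than $a_{i,1}$, then (\ref{sum}) shows that the next $y^i$ has norm at least $4H-1/3-1/50>H$. This is impossible. For the same reason, a test of $E_i$ must subtract $a_{i,1},\dots,a_{i,L_i}$. The subtraction of $\alpha$ then leaves the ideal value
\[
a_{i,L_i+1}-\alpha+\sum_{j\ge1}M^{-j}a_{i,L_i+1+j}.
\]
The sum has norm at most $4H\rho_i/(1-\rho_i)<1/20$. By (\ref{alpha}), the whole expression has norm at least $1/5$. After the last edge of the test, $\|y^i\|\ge1/(5\rho_i)-1/50>H$. So a test is impossible too, and the induction is complete. The run therefore performs an infinite run of the automaton on a sequence that contains a killing word, which is a contradiction.

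We can now apply Lemma \ref{diag}. For large $\ell$, the algorithm makes more than $2^t/t^5>\eta^{-(d-\varepsilon)}$ steps on one of our instances.
\end{proof}

\begin{corollary}\label{cor}
Let Assumption \ref{ass} hold, let $c$ be large enough, and let $\ell$ be given in unary. On $c$-small instances, Problem \ref{prob} is solvable in polynomial time if $d=0$, and is an EXPTIME-complete promise problem if $d\ge1$.
\end{corollary}

\begin{proof}
The upper bounds are given by Theorem \ref{main}(i). For hardness, let $\pi$ decide the complement of a language in EXPTIME. Given a word $z$, apply Lemma \ref{aut} and the construction above, with $\ell$ a sufficiently large polynomial in the length of $z$.
\end{proof}

\begin{remark}
The lower bound does not depend on the radius in (\ref{model}). Any larger constant multiple of $\eta$ only changes $C$. Tighter approximations of reachable sets can only enlarge $W$, so they do not affect the bound either.
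\end{remark}

\section{Example}
The linearized inverted pendulum $\ddot\xi=\xi+\upsilon$, with $\tau=\ln2$, has
\[
F=\frac14\begin{pmatrix}5&3\\3&5\end{pmatrix},\qquad G=\frac14\begin{pmatrix}1\\3\end{pmatrix}.
\]
It satisfies Assumption \ref{ass} with $d=1$. Its synthesis problem is therefore EXPTIME-complete, with exponent $1$.

In the negative instances of Theorem \ref{main}, the unsafe states near $x_0$ may have very small volume. One could hope that a guarantee for most initial states is cheaper. We show that this fails for
\begin{equation}\label{ex}
\dot\xi=\xi+\upsilon,\qquad\xi(t)\in\R^n,\qquad\tau=\ln2,
\end{equation}
whose sampled dynamics are $x^+=2x+u$.

\begin{theorem}\label{gap}
For system (\ref{ex}) in any dimension $n\ge1$, there is a constant $c$ with the following property. Suppose that an algorithm distinguishes the $c$-small instances of these two types:
\begin{itemize}
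\item[(a)] $W$ contains every grid point of $\mathcal B_2(x_0)$;
\item[(b)] $\V$ has Lebesgue measure zero.
\end{itemize}
Then for every large $\ell$ it makes more than $\eta^{-n}/\ell^6$ steps on one of them.
\end{theorem}

\begin{proof}
Put $L=\ell-5$, $K=L-10$ and $t=nK$. We use Lemma \ref{embed} with $b=1$ and $R=2$, so that $2^L\|\omega\|\le3/32<1/8$. The register of a $t$-bit automaton is viewed as $K$ vectors in $\{0,1\}^n$. Let $\mathbf 1=(1,\dots,1)$ and $e_1=(1,0,\dots,0)$.

\emph{The graph.} The graph is made of paths whose $j$-th edge has a label $-a_j+2^{-L}w_j$. Vectors $a_j$ and $w_j$ that are not mentioned are zero. We call $a_j$ \emph{free} if the controller may choose it anywhere in $\{-6,\dots,6\}^n$.
\begin{itemize}
\item A \emph{working round} has $L$ edges. For $j\le K$ the controller declares $a_j\in\{0,1\}^n$. We put $w_j=a_j$, except for the bit overwritten by one step of the automaton on a stored letter. There is no edge if that step blocks. Next, $w_{K+1}=\mathbf 1$ and $a_{K+1}=\mathbf 1+\mu/32$, for a declared $\mu\in\{-8,\dots,8\}^n$. The sign of the first coordinate of $\mu$ becomes the stored letter. Another working round follows.
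\item A \emph{loading round} has $L$ edges, with $a_j$ free for $j\le L-4$ and $w_{K+1}=\mathbf 1$. A working round follows, in the initial control state and with stored letter $0$.
\item After $j\le L-5$ edges of either round, with $j=0$ allowed, the controller may start a \emph{test}. The vertex records $r=\sum_{i\le j}2^{j-i}w_i\bmod16$. The controller chooses $\alpha\in\Z^n$ with $5\le\|\alpha\|\le8$. The test has $L$ edges, with $w_1=-2(r+\alpha)$ and with $a_i$ free for $i\le L-4$. It is followed by $L-j$ edges with free $a_i$, and then by a loading round.
\end{itemize}
Every vertex records the time modulo $L$, and rounds start only at time $0$ modulo $L$. Let $x_0=c_q$, where $q$ starts a loading round.

\emph{If the automaton is nonblocking, then (a) holds.} At the start of each round the controller writes $y=z+2^{-L}\theta$, with $z\in2^{4-L}\Z^n$ and $\|\theta\|\le8$. For a loading round this is always possible. For a working round it will have
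\begin{equation}\label{content}
z=\sum_{j=1}^K2^{-j}v_j+2^{-K-1}(\mathbf 1+\mu/32),\qquad\mu\in\{-8,\dots,8\}^n,
\end{equation}
where $(v_j)$ is the register. In a working round it declares these $v_j$ and $\mu$, and chooses transitions so that the automaton never blocks. In a loading round it takes $a_1=\lfloor2z\rfloor$, followed by the remaining binary digits of $z$.

Let $z_j$ be the undisturbed trajectory from $z$ under these labels, and put $\theta_j=2^L(y_j-z_j)$. Then $z_j\in[0,9/8]^n$ for $j\ge1$, and
\[
z_L=\sum_j2^{-j}w_j,\qquad\|\theta_{j+1}-2\theta_j\|\le1/8.
\]
If $\|\theta_j\|\le4$ for all $j\le L-5$, the controller completes the round. Then $\|\theta_j\|<132$ and $\|y_j\|\le2$ throughout. We can write $\theta_L=16\mu+\theta$ with $\mu\in\{-8,\dots,8\}^n$ and $\|\theta\|\le8$. This gives (\ref{content}) for the next round.

Otherwise the controller starts a test at the first $j$ with $\|\theta_j\|>4$. Since $\|\theta_j\|\le8+1/8$, there is an admissible $\alpha$ with $\|\theta_j-\alpha\|\le1$. The point $z_j-2^{-L}r$ lies in $2^{4-L}\Z^n$, and the controller removes its binary digits as in a loading round. After $i$ edges of the test, $y$ is the sum of an error of norm at most $(9/8)2^{i-L}$ and a remainder in $[0,1)^n$, which vanishes for $i\ge L-4$. Hence $\|y\|\le2$. On the following $L-j$ edges the controller subtracts the integer point nearest to $2y$. This strategy works from every $y\in\mathcal B_2(0)$, and Lemma \ref{embed}(i) gives (a).

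\emph{If the automaton is mortal, then (b) holds.} Fix a starting vertex. By Lemma \ref{embed}(ii), it suffices to show that almost no initial $y$ admits an infinite undisturbed run with $\|y\|\le3$. Consider such a run. All labels lie in $2^{-L}\Z^n$. Hence $\varphi_k=2^Ly_k\bmod1$ satisfies $\varphi_{k+1}=2\varphi_k$, whatever the controller does.

Choose letters $\mu_1,\dots,\mu_S$ such that $\mu_2,\dots,\mu_{S-2}$ is a killing word. The digits in base $2^L$ of a uniformly distributed point are independent and uniform. So for almost every initial $y$ there is a time $k\ge4$, at which the recorded time is $0$, such that $\varphi_{k-4}$ is within $2^{-(S+1)L}$ of $\sum_s2^{-sL}\mu_se_1$ modulo $1$. Divide the time after $k$ into periods $1,\dots,S$ of length $L$. The points $16\varphi_{k+(s-1)L-4}$ have representatives $\theta^{(s)}$ modulo $16$, for $1\le s\le S+1$, with $\|\theta^{(s)}\|\le17\cdot2^{-L}$ and
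\begin{equation}\label{tail}
\theta^{(s)}=2^{-L}\big(16\mu_se_1+\theta^{(s+1)}\big)\qquad(1\le s\le S).
\end{equation}

Suppose that a round starts with period $s$, in a state $y$. The four preceding labels are integer vectors, so $2^Ly\equiv\theta^{(s)}$ modulo $16$. A test started after $j\le L-5$ edges would end in a state congruent to $2^j\theta^{(s)}-\alpha$. Since $\|2^j\theta^{(s)}\|<1$, some coordinate of that state would be farther than $4$ from $16\Z$, which is impossible. Hence the round is completed. It ends in the state
\[
2^Ly-\sum_j2^{L-j}a_j+\sum_j2^{-j}w_j .
\]
The first sum lies in $16\Z^n$, and the state has norm at most $3$. So the state is exactly $\theta^{(s)}+\sum_j2^{-j}w_j$.

If $s<S$, the same argument applies to the working round in period $s+1$. By (\ref{tail}), its declarations $a'_j$ must satisfy
\[
\sum_j2^{L-j}a'_j=\sum_j2^{L-j}w_j+16\mu_se_1 .
\]
Reducing modulo $2^{10}$ shows that the declared $\mu$ is $\mu_se_1$. It follows that $a'_j=w_j$ for $j\le K$.

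If no round starts with period $1$, a loading round starts with period $2$. In either case, periods $3,\dots,S$ are working rounds with true declarations. Periods $4,\dots,S$ therefore perform a run of the automaton on $\mu_2,\dots,\mu_{S-2}$, which is a contradiction.

Lemma \ref{diag} now gives the bound $2^t/t^5$ with $t=n(\ell-15)$. This exceeds $\eta^{-n}/\ell^6$ for large $\ell$.
\end{proof}

For system (\ref{ex}), the symbolic model of \cite{ZPMT} is thus optimal up to logarithmic factors, even among methods that only have to certify some set of initial states of positive measure. For $\dot\xi=-\xi+\upsilon$, the same question is answered in time $\ell^{O(1)}$ by Theorem \ref{main}(i).

\section{Discussion}
For linear systems satisfying Assumption \ref{ass}, with finite input sets and safety imposed at the sampling instants, the worst-case cost of matching the symbolic model of \cite{ZPMT} has one factor $1/\eta$ for each unstable mode. Non-uniform quantization, on-the-fly construction and other deterministic methods may help on particular instances, but cannot lower this exponent. The same holds for any method for nonlinear systems whose scope includes these instances.

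The proof leaves several cases open. The input set and the safe set of the hard instances vary with $\eta$, and the argument uses the finiteness of the former and the non-convexity of the latter. It gives no unconditional bound for randomized algorithms. It also does not cover neutral modes, such as those of the vehicle studied in \cite{ZPMT}.

\end{document}
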